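# Just-Convex Bounds and the Speed Limit of Double-Loop Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop algorithms minimize the Bethe or Kikuchi free energy by repeatedly minimizing a convex upper bound. The bound of CCCP and the tighter ones of Heskes, Albers and Kappen (2003) all come from a *split* of the entropy into a convex and a concave part, fixed beforehand. We ask how much faster any other smooth split can be, judged by its worst asymptotic rate over models without interactions. We prove a lower bound for all splits, and show that a balanced "just convex" bound attains it exactly in three cases: the Bethe approximation on every factor graph, plaquettes on an even torus, and all triplets when the number of states is a large prime power. A similar optimality holds for subcritical uniform ferromagnets on regular graphs.

Convex bounds that are not splits can do better. For Boltzmann machines of degree $d$ with weak potentials, the relaxation time of every split is of order at least $d$ in the worst case, and we give an explicit bound that converges on the time scale $d^{1/3}$. On fully connected machines of this kind with non-negligible magnetization, the best convex bound tailored to the model needs $\Theta(d^{1/4})$ iterations to reach a fixed accuracy from the uniform start.

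## 1 Introduction

When belief propagation fails to converge, the Kikuchi free energy can still be decreased by a double-loop algorithm such as CCCP (Yuille, 2002). Heskes et al. (2003) constructed three successively tighter bounds and found in simulations that each one reduces the number of outer iterations. They called the tightest *just convex*. Our aim is to find out how much further this can go.

Their bounds differ only in a finite list of overcounting numbers, whereas there is an infinite-dimensional family of ways to write the entropy as a convex plus a concave function. There is also a reason to expect better members of this family. If interactions are weak, the free energy is already convex around the solution, and the curvature that the bounds add there looks wasted. We will see that a split cannot avoid it.

Section 2 fixes notation. In Section 3 we derive a lower bound on the relaxation time of every split, and in Section 4 we show that it is exact for three standard approximations. For the Bethe approximation on a graph with a cycle, for example, the optimum is the largest edge-to-vertex ratio of a subgraph, minus one. Section 5 treats convex bounds that are not splits. Section 6 compares the known bounds with the optimum, and Section 7 lists what remains open.

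## 2 Cluster Variation Method and Convex Bounds

There are $N$ variables with $q\ge2$ states each. The regions $\gamma$ are outer clusters $\alpha\in U$, which cover the variables and have $c_\alpha=1$, and variable subsets $\beta\in V$ with overcounting numbers $c_\beta$. On the polytope $\mathcal Q$ of consistent and normalized pseudo-marginals, the Kikuchi free energy is

$$F(Q)=E(Q)-S(Q),\qquad S(Q)=\sum_\gamma c_\gamma S_\gamma(Q_\gamma),$$

where $E$ is linear and $S_\gamma$ is the entropy of $Q_\gamma$. Throughout, the region graph is of one of two kinds.

- In the *Bethe approximation*, $V$ consists of the single variables, outer clusters are tied only through these, and $c_i=1-n_i$, with $n_i$ the number of outer clusters containing $i$.
- In the original *cluster variation method* (CVM), the regions are closed under nonempty intersection, and $\sum_{\gamma'\supseteq\gamma}c_{\gamma'}=1$ for every region $\gamma$.

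In both cases $\sum_{\gamma\ni i}c_\gamma=1$ for each variable $i$. We use the standard fact that $S_\gamma$, and the conditional entropy $S_\gamma-S_\beta$ for $\beta\subset\gamma$, are concave on $\mathcal Q$. Derivatives are taken within the affine hull of $\mathcal Q$.

A *convex bound* is a function $F_{\rm conv}(Q,Q')\ge F(Q)$, defined for positive $Q'$, that is convex in $Q\in\mathcal Q$ and satisfies $F_{\rm conv}(Q',Q')=F(Q')$. One outer iteration is

$$Q_{n+1}=\operatorname*{argmin}_{Q\in\mathcal Q}F_{\rm conv}(Q,Q_n).$$

We count outer iterations and take the inner minimization to be exact.

A *split* is a continuous function $g$ on $\mathcal Q$, twice continuously differentiable at positive $Q$, such that $g$ and $g-S$ are both convex. It yields the convex bound

$$F_{\rm conv}(Q,Q')=F(Q)+g(Q)-g(Q')-\nabla g(Q')\cdot(Q-Q').$$

This is the concave-convex procedure in its general form (Yuille and Rangarajan, 2003). The four bounds compared by Heskes et al. are the splits

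$$g=-\sum_{\beta\in V}a_\beta S_\beta,\qquad a_\beta=\tilde c_\beta-c_\beta, \tag{1}$$

with $\tilde c_\beta$ their inner-loop overcounting numbers. A general split need not be built from entropies, nor be a sum of local terms.

## 3 Relaxation Times

### 3.1 Models without Interactions

Let $Q$ be a positive stationary point with $\nabla^2F(Q)\succ0$. Near $Q$ the outer iteration solves $\nabla(F+g)(Q_{n+1})=\nabla g(Q_n)$, so its Jacobian at $Q$ is $(\nabla^2F+\nabla^2g)^{-1}\nabla^2g$ (Salakhutdinov et al., 2003). The spectral radius is $\tau/(1+\tau)$, with

$$\tau=\tau(g,Q)\equiv\max_{v\ne0}\frac{\nabla^2g(Q)[v,v]}{\nabla^2F(Q)[v,v]} .$$

We call $\tau$ the *relaxation time*. The slowest error component shrinks by a factor $e$ every $1/\log(1+1/\tau)$ iterations, a number between $\tau$ and $\tau+1$.

A *product point* is the collection of marginals of a product distribution. We define

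$$\tau(g)\equiv\sup_{Q\text{ positive product point}}\tau(g,Q),\qquad \tau_{\rm opt}\equiv\inf_{\text{splits }g}\tau(g).$$

A lower bound on $\tau_{\rm opt}$ carries over to every class of models that includes the non-interacting ones.

**Lemma 3.1** *Each positive product point $Q$ is a stationary point of $F$ for the model $\prod_iQ_i$, and $\nabla^2F(Q)\succ0$. For a split of the form (1),*

$$\tau(g,Q)=\max_T\sum_{\beta\in V,\ \beta\supseteq T}a_\beta ,\tag{2}$$

*where $T$ runs over the nonempty subsets of outer clusters.*

**Proof.** Since $\sum_{\gamma\ni i}c_\gamma=1$, the derivatives of $E$ and $S$ in a direction $v$ both equal $-\sum_i\sum_{x_i}v_i(x_i)\log Q_i(x_i)$. This gives stationarity.

Next, $-\nabla^2S_\gamma[v,v]$ is the mean square of $v_\gamma/Q_\gamma$ under $Q_\gamma$. Write $v_\gamma/Q_\gamma=\sum_{\emptyset\neq T\subseteq\gamma}r_T$ for the orthogonal decomposition of Hoeffding (1948), in which $r_T$ depends only on $x_T$ and has mean zero in each of its arguments. The consistency constraints say exactly that regions tied by a constraint have the same $r_T$.

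In the CVM there is a smallest region containing $T$, so there is a single $r_T$, and its total coefficient in $-\nabla^2S$ is 1. In the Bethe case the same holds for $|T|=1$, and a larger $T$ has one free copy, with coefficient 1, per outer cluster containing it. Hence

$$\nabla^2F[v,v]=\sum\|r_T\|^2,\qquad \nabla^2g[v,v]=\sum\Big(\sum_{\beta\supseteq T}a_\beta\Big)\|r_T\|^2,$$

with both sums over the free components. ∎

### 3.2 A Lower Bound for All Splits

A small $\tau(g)$ restricts $g$ only at product points. However, we can pass from deterministic configurations to the uniform distribution in two ways. Randomizing one variable at a time never leaves the product points, so $g$ can drop only a little. Randomizing many variables together passes through correlated distributions, and there $g$ must drop whenever the Kikuchi entropy does.

Identify the states with an abelian group $\Gamma$ of order $q$. For a nonempty set $W$ of variables and a subgroup $C\subseteq\Gamma^W$, let $C_{|\gamma}$ be the projection of $C$ on the coordinates $\gamma\cap W$, and put

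$$s(C)\equiv\sum_\gamma c_\gamma\log_q|C_{|\gamma}| .$$

Note that $s(\{0\})=0$ and $s(\Gamma^W)=|W|$. We write $[x]_+=\max(x,0)$.

**Theorem 3.2** *For every split $g$ and every chain of subgroups $\{0\}=C_0\subseteq C_1\subseteq\dots\subseteq C_r=\Gamma^W$,*

$$\tau(g)\ \ge\ \frac1{|W|}\sum_{k=1}^r\big[s(C_{k-1})-s(C_k)\big]_+ .$$

**Proof.** For $x\in\Gamma^W$, let $Q^{x+C}$ be the marginals of the distribution that is uniform on the coset $x+C$, with the variables outside $W$ independent and uniform. Then $S(Q^{x+C})$ equals $s(C)\log q$ plus a constant independent of $x$ and $C$. Let $\bar g(C)$ be the average of $g(Q^{x+C})$ over $x$.

The point $Q^{x+C_k}$ is the average of $Q^{x+y+C_{k-1}}$ over $y\in C_k$. Jensen's inequality, applied once to $g$ and once to $g-S$, therefore gives

$$\bar g(C_{k-1})-\bar g(C_k)\ \ge\ \big[s(C_{k-1})-s(C_k)\big]_+\log q. \tag{3}$$

Suppose that $\tau=\tau(g)$ is finite. Since $\nabla^2F=-\nabla^2S$, the Hessian of $g+\tau S$ is negative semidefinite at all positive product points. A product point is an affine function of each factor $Q_i$ separately. So $g+\tau S$ is concave in each factor separately, and by continuity this extends to the boundary. Applying Jensen's inequality to the variables of $W$ one after another, we get

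$$\bar g(C_r)+\tau|W|\log q\ \ge\ \bar g(C_0).$$

Compare this with the sum of (3) over $k$. ∎

## 4 Optimal Splits

### 4.1 The Bethe Approximation

Put $e(W)\equiv\sum_\alpha\big[|\alpha\cap W|-1\big]_+$. For pairwise models this is the number of edges inside $W$.

**Theorem 4.1** *For the Bethe approximation on any factor graph and any $q\ge2$,*

$$\tau_{\rm opt}=\max_{W\ne\emptyset}\left[\frac{e(W)}{|W|}-1\right]_+ ,$$

*and a just-convex bound attains this value.*

**Proof.** Call the right-hand side $t$, and let $\nu(W)$ be the number of outer clusters meeting $W$. Then $e(W)=\sum_{i\in W}n_i-\nu(W)$. The subgroup $C$ of constant configurations on $W$ has

$$s(C)=\nu(W)+\sum_{i\in W}(1-n_i)=|W|-e(W).$$

The chain $\{0\}\subseteq C\subseteq\Gamma^W$ thus gives $\tau_{\rm opt}\ge t$.

Conversely, take (1) with $a_i=\min(t,n_i-1)$, so that $g$ is convex. Give each outer cluster a supply of 1 and each variable a demand of $n_i-1-a_i$. By the supply-demand theorem (Gale, 1957), the demands can be met by an allocation $A_{\alpha i}\ge0$, $i\in\alpha$, if no set $W$ demands more than $\nu(W)$. It suffices to check sets of variables with positive demand. For these the condition reads $e(W)\le(1+t)|W|$, which holds. Therefore

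$$S-g=\sum_{\alpha}\sum_{i\in\alpha}A_{\alpha i}(S_\alpha-S_i)+\sum_\alpha\Big(1-\sum_{i\in\alpha}A_{\alpha i}\Big)S_\alpha$$

is concave. By (2), $\tau(g)=\max_ia_i\le t$. Lowering the $a_i\geq0$ for as long as an allocation exists makes the bound just convex and cannot increase $\tau(g)$. ∎

There are usually many just-convex bounds. The theorem says to choose one that minimizes $\max_i(\tilde c_i-c_i)$, which is a linear program.

### 4.2 Larger Clusters

**Theorem 4.2** *For the CVM with $2\times2$ plaquettes on an $L\times L$ torus, with $L\ge4$ even and any $q\geq 2$, we have $\tau_{\rm opt}=1$. A just-convex bound attains this value.*

**Proof.** There are $N$ plaquettes, $2N$ edges and $N$ sites, with overcounting numbers $1$, $-1$ and $1$. Let $C$ consist of the configurations that are constant on each colour class of the checkerboard. Then $s(C)=2N-4N+N=-N$, and Theorem 3.2 gives $\tau_{\rm opt}\ge1$.

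The symmetric just-convex bound has $\tilde c=-\frac12$ on edges $\beta$ and $\tilde c=0$ on sites $i$. It is a split, because

$$-g=\frac14\sum_{\beta}\sum_{i\in\beta}(S_\beta-S_i),\qquad S-g=\frac14\sum_\alpha\sum_{\beta\subset\alpha}(S_\alpha-S_\beta).$$

The sum in (2) is $4\cdot\frac12-1=1$ for a site, $\frac12$ for an edge, and 0 otherwise. ∎

For the next family we need a longer chain.

**Theorem 4.3** *Consider the CVM whose outer clusters are all $k$-subsets of $N\ge2k$ variables, with $k\geq2$, and let $q\ge N$ be a prime power. With $D_j\equiv\sum_{|\gamma|\ge j}c_\gamma$,*

$$\tau_{\rm opt}=\frac1N\sum_{j=1}^k[-D_j]_+ ,$$

*and a split of the form (1) attains this value. For triplets the value is $(N-1)(2N-7)/6$, and the split is the symmetric just-convex one.*

**Proof.** Assign distinct elements of $\mathbb F_q$ to the variables. For $0\le j\le N$, let $C_j$ consist of the evaluations of the polynomials of degree less than $j$ (Reed and Solomon, 1960). Its projection on $\gamma$ has dimension $\min(j,|\gamma|)$. Hence $s(C_j)-s(C_{j-1})=D_j$, and Theorem 3.2 gives the lower bound.

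Let $\bar S_j$ be the average entropy of the $j$-subsets, with $\bar S_0=0$. Each $\bar S_j-\bar S_{j-1}$ is an average of conditional entropies and so is concave. Since $S=\sum_jD_j(\bar S_j-\bar S_{j-1})$, the function

$$g=-\sum_j[-D_j]_+(\bar S_j-\bar S_{j-1})$$

is a split. It has the form (1) because $D_k>0$. For $|T|=t$, the weight of $[-D_j]_+$ in (2) is

$$\binom{j-1}{t-1}\Big/\binom Nt\ \le\ \frac tN\Big(\frac{j-1}{N-1}\Big)^{t-1}\le\ \frac1N,$$

with equality for $t=1$. This gives the upper bound.

For $k=3$, pairs have $c=3-N$ and single variables have $c=\binom{N-2}2$. Then $D_1=1+\binom{N-1}3>0$ and $D_2=-N(N-1)(2N-7)/6$. The split has $\tilde c=-(N-2)/3$ on pairs, which exactly uses up the triplets, and it absorbs as much single-variable entropy as the bounded pair terms allow. This is the just-convex prescription. ∎

The upper bound holds for every $q$. For triplets and any $q$, the chain through the constant configurations gives $\tau_{\rm opt}\ge D_1/N-1\sim N^2/6$. So for binary variables the just-convex bound is still within a factor $2+o(1)$ of the optimum.

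### 4.3 Adding Interactions

A Boltzmann machine has $x_i=\pm1$, fields $h_i$ and couplings $J_{ij}$. In the Bethe approximation we write $Q_{ij}(x_i,x_j)=\frac14(1+x_im_i+x_jm_j+x_ix_j\chi_{ij})$. Then

$$F=-\sum_ih_im_i-\sum_{ij}J_{ij}\chi_{ij}-\sum_iH(m_i)+\sum_{ij}I_{ij}, \tag{4}$$

where $ij$ runs over the edges, $H(m)$ is the entropy of a spin with mean $m$, and $I_{ij}$ is the mutual information of $Q_{ij}$.

Take a $d$-regular graph with $d\ge3$ and all couplings equal to $J\ge0$. For $|m|<1$, let $Q(m)$ have $m_i=m$ and $\chi_{ij}=1-w(m)$, where $w>0$ solves

$$w+\tfrac14(e^{4J}-1)w^2=1-m^2 . \tag{5}$$

Equation (5) says that $\partial F/\partial\chi_{ij}=0$. By regularity, $Q(m)$ is then stationary for a suitable uniform field. The symmetric just-convex split is $g_*=-(d/2-1)\sum_iS_i$.

**Theorem 4.4** *Let $(d-1)\tanh J<1$. Then $\nabla^2F(Q(m))\succ0$ for all $m$. If a split $g$, which may depend on $J$, has a smaller relaxation time than $g_*$ at some $Q(m)$, then it has a larger one at another.*

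**Proof.** By (5), $w$ is an increasing concave function of $1-m^2$. It is therefore smooth and concave on $[-1,1]$, with $w(\pm1)=0$. The correlation coefficient $\rho=1-w/(1-m^2)$ of an edge is nonnegative and is largest at $m=0$, where it equals $\tanh J$.

Let the direction $v$ change $m_i$ by $\delta_i$. Minimizing $-\nabla^2S_{ij}[v,v]$ over the change of $\chi_{ij}$ leaves the inverse covariance form

$$\frac{\delta_i^2+\delta_j^2-2\rho\delta_i\delta_j}{(1-\rho^2)(1-m^2)}\ \ge\ \frac{\delta_i^2+\delta_j^2}{(1+\rho)(1-m^2)} .$$

Consequently

$$\nabla^2F[v,v]\ \ge\ \frac{\mu\sum_i\delta_i^2}{1-m^2},\qquad \mu\equiv\frac{1-(d-1)\rho}{1+\rho}>0 .$$

As $F$ has positive curvature in $\chi$ at fixed $m$, its Hessian is positive definite. Equality holds for $v=dQ(m)/dm$, since its $\delta_i$ are equal and $\partial F/\partial\chi_{ij}$ vanishes along the curve. Put $K=N(d/2-1)$ and $\sigma(m)=\nabla^2g[v,v]$ for this $v$. We obtain

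$$\tau(g_*,Q(m))=\frac{K}{N\mu},\qquad\tau(g,Q(m))\ge\frac{(1-m^2)\,\sigma(m)}{N\mu}.$$

It thus suffices to show that if $\sigma\le K/(1-m^2)$ everywhere, then equality holds everywhere.

Restrict $g$ to the plane of homogeneous points $(m,\chi)$, and subtract an affine function so that $g(\pm1,1)=0$. On the segment $\chi=1$ we have $S=-KH(m)$, so convexity of $g-S$ gives $g(m,1)\le-KH(m)$. Let $G(m)=g(Q(m))$. Convexity of $g$ and the chain rule give

$$G+w\,\partial_\chi g\le g(m,1)\le-KH,\qquad G''=\sigma-w''\,\partial_\chi g ,$$

with $\partial_\chi g$ evaluated at $Q(m)$. Multiply the inequality by $-w''\ge0$ and eliminate $\partial_\chi g$. With $Y=G+KH$ and $H''=-1/(1-m^2)$, the result is

$$(wY'-w'Y)'\ \le\ w\Big(\sigma-\frac K{1-m^2}\Big)\ \le\ 0. \tag{6}$$

The function $Y$ is continuous and vanishes at $\pm1$. By the mean value theorem, $[1-2\epsilon,1-\epsilon]$ contains a point where $Y'=o(1/\epsilon)$, and $w=O(\epsilon)$ there. So $wY'-w'Y$ tends to zero along a sequence approaching $1$, and likewise at $-1$. Being monotone, it vanishes identically. Then (6) forces $\sigma=K/(1-m^2)$. ∎

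## 5 Beyond Splits

### 5.1 Weak Potentials

The framework of Heskes et al. also admits convex bounds that are not splits. We study them for the Bethe free energy (4), always starting from the uniform pseudo-marginals $Q_0$.

We use the coordinates $m_i$ and $z_{ij}=\chi_{ij}-m_im_j$. Let $\theta_{ij}=\partial I_{ij}/\partial z_{ij}$, which is a quarter of the log odds ratio of $Q_{ij}$. The gradient of $F$ has components

$$\lambda_{ij}=\theta_{ij}-J_{ij},\qquad \phi_i=\operatorname{artanh}m_i-h_i-\sum_jJ_{ij}m_j+\sum_j\frac{\partial I_{ij}}{\partial m_i}.$$

We will need the estimates

$$|z_{ij}|\le|\theta_{ij}|,\qquad|\partial I_{ij}/\partial m_i|\le\theta_{ij}^2 . \tag{7}$$

To see them, note that the natural parameters of the conditionals $Q^{\pm}=Q(x_j\mid x_i=\pm1)$ differ by $2\theta_{ij}$, and that of $Q_j$ lies between the two. The first estimate holds because $z_{ij}$ is $(1-m_i^2)/2$ times the difference of the conditional means. For the second, $\partial I_{ij}/\partial m_i=\frac12[\mathrm{KL}(Q_j,Q^-)-\mathrm{KL}(Q_j,Q^+)]$, and both divergences lie in $[0,2\theta_{ij}^2]$.

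Call a machine *weak* if $|h_i|+\sum_j|J_{ij}|\le B$ for all $i$, where $B\le1/100$ is an absolute constant small enough for the next lemma.

**Lemma 5.1** *For a weak machine, the Hessian of $F$ in the coordinates $(m,z)$ has its eigenvalues in $[\frac12,2]$ on the convex set*

$$\mathcal B=\Big\{|m_i|\le10B,\ \ \sum\nolimits_jz_{ij}^2\le(10B)^2\ \text{ for all }i\Big\}.$$

*There is a unique stationary point $(m^*,z^*)$. It minimizes $F$ and satisfies $|m_i^*|\le2B$ and $|z^*_{ij}|\le|J_{ij}|$.*

**Proof.** Near the origin, $I_{ij}$ is $z_{ij}^2$ times an analytic function with value $\frac12$ at the origin. Its second derivatives of types $zz$, $zm$ and $mm$ are therefore $1+O(B)$, $O(|z_{ij}|)$ and $O(z_{ij}^2)$. Summing over edges with the Cauchy-Schwarz inequality and adding the other terms of (4), we find that the Hessian is within $O(B)$ of the identity in operator norm.

For fixed $m$, the minimum over $z$ is at $\theta=J$. There (7) gives $|z_{ij}|\le|J_{ij}|$ and $|\phi_i-\operatorname{artanh}m_i|<2B$. So moving any $m_i$ with $|m_i|\geq2B$ towards zero lowers this partial minimum. Hence $F$ attains its minimum at a stationary point, and all stationary points obey the stated bounds. They lie in $\mathcal B$, so there is only one. ∎

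Splits remain slow on weak machines. Take a $d$-regular graph, and put $b=\tanh B$ and $\ell(x)=\log2-H(x)$, so that $x^2/2\le\ell(x)\le x^2$. Repeat the proof of Theorem 3.2 with three levels: the product points $m=bx$ for $x\in\{\pm1\}^N$, the midpoints of opposite pairs of these, and $Q_0$. From the first level to the second, $S$ drops by $\frac12Nd\,\ell(b^2)-N\ell(b)$. From the first to the third, it rises by $N\ell(b)$. Hence every split satisfies

$$\sup_Q\tau(g,Q)\ \ge\ \frac{d\,\ell(b^2)}{2\,\ell(b)}-1\ \ge\ \frac{b^2d}4-1, \tag{8}$$

where $Q$ runs only over the solutions of weak machines with $J=0$.

### 5.2 A Faster Convex Bound

The concave part of a mutual information is small where the correlation is small. A split cannot exploit this at all product points at once, but a bound that is rebuilt around $Q'$ can. Given $Q'$, define affine coordinates for $Q$ and a weight for each edge by

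$$\delta_i=m_i-m_i',\qquad u_{ij}=\chi_{ij}-\chi'_{ij}-m_i'\delta_j-m_j'\delta_i,\qquad p_{ij}=\sum_{x_i,x_j}\frac1{Q'_{ij}(x_i,x_j)}\ge16 .$$

Then $z_{ij}=z'_{ij}+u_{ij}-\delta_i\delta_j$. With $d$ an upper bound on the degrees, and $\phi$ and $\lambda$ evaluated at $Q'$, put

$$F_{\rm new}(Q,Q')=F(Q')+\sum_{ij}\big(\lambda_{ij}u_{ij}+p_{ij}^5u_{ij}^2\big)+\sum_i\big(\phi_i\delta_i+L_i\delta_i^2+M_i\delta_i^4\big),$$

$$L_i=\frac1{1-m_i'^2}+\sum_jp_{ij}^5\sqrt{z_{ij}'^2+d^{-2}},\qquad M_i=d+\sum_jp_{ij}^5 .$$

As with a split, $F_{\rm new}-F$ does not depend on the potentials.

**Theorem 5.2** *$F_{\rm new}$ is a convex bound for every Boltzmann machine. There are absolute constants $\kappa>0$ and $d_0$ such that, for $d\ge d_0$ and every weak machine with degrees at most $d$, the iterates from $Q_0$ satisfy*

$$\|m^{(n)}-m^*\|^2\le N\exp(-\kappa n/d^{1/3}).$$

**Proof.** *The bound.* Convexity and touching are clear, and the linear terms are the tangent plane of $F$ at $Q'$. The term $-H(m_i)$ exceeds its tangent by $\mathrm{KL}(Q_i,Q_i')\le\delta_i^2/(1-m_i'^2)$. The term $I_{ij}$ exceeds its tangent by

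$$R=\mathrm{KL}(Q_{ij},Q'_{ij})-\mathrm{KL}(Q_i,Q_i')-\mathrm{KL}(Q_j,Q_j').$$

Drop the edge indices and let $\delta=\max(|\delta_i|,|\delta_j|)$. It suffices to prove

$$R\le p^5(u^2+|z'|\delta^2+\delta^4). \tag{9}$$

If $p\delta>1$, then $R\le\log p\le p^5\delta^4$. Otherwise $\xi_i=Q_i/Q_i'-1$ satisfies $|\xi_i|\le p\delta/2\le\frac12$, and so $\tilde Q=Q'_{ij}(1+\xi_i)(1+\xi_j)\ge Q'_{ij}/4$. From $\log x\le x-1$ we get

$$R=\sum Q_{ij}\log\frac{Q_{ij}}{\tilde Q}\le\sum\frac{(Q_{ij}-\tilde Q)^2}{\tilde Q}+1-\sum\tilde Q .$$

Substituting $Q_{ij}=Q_iQ_j+x_ix_jz/4$ and its primed version gives

$$Q_{ij}-\tilde Q=\frac{x_ix_j}4\big[u-\delta_i\delta_j-z'(\xi_i+\xi_j+\xi_i\xi_j)\big],\qquad\sum\tilde Q-1=\frac{z'}4\sum x_ix_j\xi_i\xi_j .$$

Thus $R\le p(u^2+\delta^4+2p^2z'^2\delta^2)+p^2|z'|\delta^2$, which implies (9).

*An invariant.* We claim that, for a large absolute constant $K$ and all sufficiently large $d$, every iterate satisfies

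$$|m_i|\le3B,\qquad|\lambda_{ij}|\le\Lambda_{ij}\equiv|J_{ij}|+Kd^{-2/3}.$$

This holds at $Q_0$. If it holds at the current iterate, then $|z_{ij}|\le|\theta_{ij}|\le2\Lambda_{ij}$ and $\sum_j\theta_{ij}^2\le9B^2$. So the iterate lies in $\mathcal B$, we have $p_{ij}^5\le A$ for an absolute constant $A$, and by (7), $|\phi_i-\operatorname{artanh}m_i|\le2B$ and $|\phi_i|\le1$.

The unconstrained minimizer of $F_{\rm new}$ is given by

$$u_{ij}=-\frac{\lambda_{ij}}{2p_{ij}^5},\qquad 2L_i\delta_i+4M_i\delta_i^3=-\phi_i. \tag{10}$$

Hence $|\delta_i|\le d^{-1/3}\le B$, and $\delta_i$ points towards zero if $|m_i|>2B$. The first half of the invariant is preserved. Also $|z_{ij}|$ stays below $10B$, so (10) is feasible and is the next iterate. In this range $\partial\theta_{ij}/\partial z_{ij}\in[\frac12,2]$ and $\partial\theta_{ij}/\partial m_i=O(|z_{ij}|)$. Changing first $m$ and then $z$, we find that the new $|\lambda_{ij}|$ is at most

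$$\Big(1-\frac1{4A}\Big)\Lambda_{ij}+O(d^{-1/3})\Lambda_{ij}+2d^{-2/3}.$$

For $K=16A$ and large $d$, this is at most $\Lambda_{ij}$.

*The rate.* The invariant gives $L_i=O(d^{1/3})$ and $M_i=O(d)$. Evaluate $F_{\rm new}$ with $u$ from (10) and $\delta_i=-\kappa'd^{-1/3}\phi_i$, for a small constant $\kappa'$. This shows that an iteration lowers $F$ by at least

$$\kappa d^{-1/3}\big(\|\phi\|^2+\|\lambda\|^2\big)\ \ge\ \kappa d^{-1/3}(F-\min F),$$

where we used strong convexity on $\mathcal B$. Finally, $F(Q_0)-\min F\le BN$ by (4), and $\|m-m^*\|^2\le4(F-\min F)$ on $\mathcal B$. ∎

By (10), this algorithm needs no inner loop on weak machines. An iteration solves one cubic equation per node.

### 5.3 The Limit for All Convex Bounds

We now let the bound depend arbitrarily on the model. What still limits it is that the whole segment from $Q_n$ to $Q_{n+1}$ must have free energy at most $F(Q_n)$. The next lemma shows that this is nearly the only restriction.

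**Lemma 5.3** *Let $Q_0,\dots,Q_n$ be positive, and suppose that for some $\kappa>0$,*

$$F\big(Q_k+s(Q_{k+1}-Q_k)\big)\le F(Q_k)-\kappa s\qquad(0\le s\le1,\ k<n).$$

*Then these points are the iterates of a convex bound that is smooth in both arguments where they are positive.*

**Proof.** Fix $k$, and write $Q=Q_k+s(Q_{k+1}-Q_k)+v$ with $\nabla F(Q_k)\cdot v=0$. Let $f(s)$ be the restriction of $F$ to $v=0$. Since $f'(0)\le-\kappa$, we have $f'<-\kappa/2$ on some interval $[0,s_1]$.

We build a smooth, strictly convex function $\hat f$. It follows the parabola $f(0)+f'(0)s+Ms^2$ up to the point $s=O(1/M)$ where the slope reaches $-\kappa/2$. The slope then increases to 0 at $s=1$, and steeply after that. For large $M$ we have $\hat f''(0)>f''(0)$, and $\hat f>f$ at all $s\ne0$ on the parabolic part. The inequality $\hat f>f$ extends up to $s_1$ by comparing slopes. It holds on $[s_1,1]$ because there $\hat f(s)\ge f(0)-O(1/M)-\kappa s/2$, and beyond 1 by steepness.

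Put $\Phi_k=\hat f(s)+M'\|v\|^2$, whose unique minimizer is $Q_{k+1}$. The function $\Phi_k-F$ has zero value and gradient at $Q_k$. For large $M'$ its Hessian there is positive definite, and by compactness it is positive on the rest of $\mathcal Q$. It therefore lies above its tangent plane at every $Q'$ close to $Q_k$. Subtracting that plane from $\Phi_k$ gives a convex bound touching at $Q'$. Finally, join these bounds to the CCCP bound with a smooth partition of unity in $Q'$. ∎

**Theorem 5.4** *Consider fully connected Boltzmann machines on $N$ nodes, started at $Q_0$.*

1. *If the fields and the spectral norm of $J$ are bounded by a constant, then every convex bound has $\|m^{(n)}\|=O(nN^{1/4})$.*
2. *If the machine is weak, $0<\epsilon\le\frac12$ and $N\geq N_0(\epsilon)$, then some convex bound, depending on the machine, reaches $\|m^{(n)}-m^*\|\le\epsilon\sqrt N$ with $n=O(\epsilon^{-3/2}N^{1/4})$.*

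*For fixed $\epsilon$ and weak machines with $\|m^*\|\ge2\epsilon\sqrt N$, the least number of iterations that reaches this accuracy is therefore $\Theta(N^{1/4})$.*

**Proof.** *Part 1.* Pinsker's inequality gives $I_{ij}\ge z_{ij}^2/2$. By (4), every $Q$ with $F(Q)\le F(Q_0)$ satisfies

$$\tfrac12\|z\|^2\le\sum_ih_im_i+\sum_{ij}J_{ij}(m_im_j+z_{ij})\le O(N)+O(\sqrt N)\|z\|,$$

and so $\|z\|^2=O(N)$. This applies to two consecutive iterates and, by convexity of the bound, to their midpoint. If $\delta$ is the step in $m$, the midpoint has covariances $\frac12(z^{(n)}_{ij}+z^{(n+1)}_{ij})+\frac14\delta_i\delta_j$. Hence $\sum_{i<j}\delta_i^2\delta_j^2=O(N)$. Since also $\sum_i\delta_i^4\le16N$, we get $\|\delta\|^4=O(N)$.

*Part 2.* We may assume that $\|m^*\|\ge\epsilon\sqrt N$. The idea is to give the iterates negative covariances, which offset the positive ones created along each step. Let $f(t,y)$ be the value of $F$ at

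$$m=tm^*,\qquad z_{ij}=tz^*_{ij}-y\,m_i^*m_j^*/\sqrt N,$$

for $0\le t\le1-\epsilon$ and $0\le y\le\eta\equiv\epsilon^3/8$. These points lie in $\mathcal B$, and both coordinate directions have norm at most $\sqrt N$. At $y=0$, Lemma 5.1 gives $\partial_tf\le-\epsilon^3N/2$. It also gives $|\lambda_{ij}|\le3|J_{ij}|$ there, so $|\partial_yf|\le\sqrt N$. The Hessian bounds then yield, throughout the rectangle,

$$\partial_tf\le-2\eta N,\qquad-\sqrt N\le\partial_yf\le2yN+\sqrt N .$$

Take $n=\lceil2N^{1/4}/\sqrt\eta\rceil$, and let $Q_k$ have $t_k=(1-\epsilon)k^2/n^2$ and $y_k=\eta k/n$. The step $\Delta=t_{k+1}-t_k$ lies between $(k+1)/(2n^2)$ and $2(k+1)/n^2$. The straight segment in $\mathcal Q$ from $Q_k$ to $Q_{k+1}$ is

$$t=t_k+s\Delta,\qquad y=(1-s)y_k+sy_{k+1}-s(1-s)\sqrt N\Delta^2 .$$

By the choice of $n$ we have $\sqrt N\Delta^2\le y_{k+1}$, so $0\le y\le y_{k+1}$.

Changing $t$ lowers $f$ by at least $2s\eta N\Delta$. If $y$ then increases, $f$ rises by at most

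$$(2y_{k+1}N+\sqrt N)\,s\eta/n\ \le\ s\big(4\eta^2+o(1)\big)N\Delta .$$

If $y$ decreases, $f$ rises by at most $sN\Delta^2=o(1)\,sN\Delta$. For large $N$ the net decrease is thus at least $s\eta N\Delta$. Lemma 5.3 applies, and $m^{(n)}=(1-\epsilon)m^*$. ∎

### 5.4 Related Work

The closest work is that of Heskes et al. (2003) and its extension in (Heskes, 2006); see also the review by Pelizzola (2005). These papers compare bounds of the form (1) numerically. The allocation arguments in our upper bounds come from Heskes et al. and from Pakzad and Anantharam (2002).

Loh and Wibisono (2014) characterized the weights for which a Bethe entropy is concave, by restricting it to a slice for each set of variables. The constant configurations in Theorem 4.1 play the same role. Together with (2), their theorem identifies the best Bethe split within the family (1). Theorem 3.2 is what rules out all the others.

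The local rate of CCCP is from Salakhutdinov et al. (2003), who advise minimizing the ratio of curvatures and mention the Bethe and Kikuchi cases as ongoing work. The choice among all splits has been studied for quadratics by Bomze and Locatelli (2004), and for polynomials by Ahmadi and Hall (2018), who show that a natural version of the problem is NP-hard. Niu (2026) interprets the choice as that of a metric. We know of no earlier determination of the best rate over all splits of a Bethe or Kikuchi free energy.

Eliminating the pair marginals, as in the proof of Lemma 5.1, goes back to Welling and Teh (2001). Their algorithm does not minimize convex bounds, so our lower bounds do not apply to it. The same is true of belief propagation, for which Koehler (2019) proves fast convergence on ferromagnets.

## 6 Comparison of the Bounds

Formula (2) gives the exact relaxation times, without interactions, of the four algorithms simulated by Heskes et al. For CCCP we use their version, with $\tilde c_\beta=1$ wherever $c_\beta<0$.

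| Approximation | CCCP | Concave bounded | All bounded | Just convex |
|---|---|---|---|---|
| Bethe, $d$-regular graph, $d\geq3$ | $d$ | $d-1$ | $d-1$ | $d/2-1$ |
| Plaquettes, even torus | $8$ | $4$ | $3$ | $1$ |
| All triplets, $N\geq6$ | $(N-1)(N-2)$ | $(N-1)(N-3)$ | $N(N-3)/2$ | $(N-1)(2N-7)/6$ |

The ordering is the one they observed. The last column equals $\tau_{\rm opt}$, for triplets under the condition on $q$ in Theorem 4.3. In terms of worst-case asymptotic iteration counts on these models, the largest speed-up over CCCP that any split can deliver is therefore

- about $3.1$ for the Bethe approximation of degree 4, tending to 2 as the degree grows;
- $\log2/\log(9/8)\approx5.9$ for plaquettes;
- a factor tending to 3 for triplets.

## 7 Discussion

For three standard approximations, the search for a faster split ends with the just-convex bound, as long as the split is fixed beforehand and judged by its worst case over non-interacting models. The curvature needed at strongly correlated pseudo-marginals has to be paid for at independent ones too. To gain more, one must leave the class of splits. On weak Boltzmann machines this lowers the time scale from order $d$, as in (8), to order $d^{1/3}$, and on fully connected ones no convex bound gets below $d^{1/4}$.

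These results concern outer iterations only, and the cost of the inner loop can favour a looser bound. The constants in $F_{\rm new}$ are large and we have not tested it numerically. The bound in the second part of Theorem 5.4 is built from the solution, so it serves only to show that the exponent $1/4$ is right.

Three questions remain. We do not know $\tau_{\rm opt}$ for a general region graph, and for binary triplets a factor of about two is open. With interactions, we have proved exact optimality only for the ferromagnets of Theorem 4.4. Finally, we do not know whether a bound chosen without knowledge of the potentials can reach the exponent $1/4$.
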